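# Optimal convergence and sparsity of sparse residual trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse residual tree (SRT), introduced by Xu and Luo, approximates scattered data by fitting a few Gaussians to the inherited residual at each node of a tree. Its known error estimates contain the final residual and a stability factor, neither of which is bounded in advance. We prove estimates that contain neither. For a balanced SRT, which uses dyadic cells and a two-sided rule for selecting centers, the Sobolev error has the optimal order on every point set in a convex domain. The shape parameter is stationary, and the condition numbers and the number of centers per node are bounded. For a function in $W_p^k$ with $k>d/p$ and a tolerance $\epsilon$, the tree uses $\mathcal O(\epsilon^{-d/k})$ Gaussians, however many data are given. For $N$ points it needs $\mathcal O(N\log N)$ training time, $\mathcal O(N)$ storage and $\mathcal O(\log N)$ time per prediction. We also prove algebraic convergence of the original binary trees and forests, for any well-conditioned choice of centers and any sampling distribution.

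## 1. Introduction

Radial basis function (RBF) methods for scattered data face a conflict between accuracy and stability [2]. Gaussians of fixed width converge quickly, but their matrices become ill-conditioned. Stationary Gaussians, whose width shrinks with the spacing of the centers, give well-conditioned matrices, but they do not reproduce polynomials and their error saturates [3]. Multilevel methods [4] address this conflict by correcting the residual on successively finer scales.

The sparse residual tree (SRT) of Xu and Luo [1] is a local and adaptive method of this kind. Each node fits its inherited residual by least squares (LS), using a few Gaussians whose width is comparable to its cell. The main error estimate, [1, Theorem 5.3], states that the prediction $s$ satisfies, on a leaf $\Omega'$,

$$
\|D^\gamma(f-s)\|_{L_q(\Omega')}\le C\Big[h^{k-|\gamma|-(\frac dp-\frac dq)_+}\big(|f|_{W_p^k(\Omega)}+C_W\tau^{-1}\|f_X\|_2\big)+h^{-|\gamma|}\max_{X\cap\Omega'}|f-s|\Big].\tag{1.1}
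$$

Here $h$ is the fill distance of the point set $X$, $f_X$ is the data vector, and $\tau$ is the least singular value of the LS matrices on the branch.

This estimate does not imply convergence. The last term is not bounded, and $C_W$ is of order $h^{d/p-k}$ when the leaf has diameter of order $h$. Three questions therefore remain:

- Does the tree converge as the data become dense?
- Can it reach the optimal order with bounded condition numbers?
- How many Gaussians does it need for a given accuracy?

Our main result answers all three for a *balanced SRT*. This tree keeps the stationary Gaussians, the centers taken from the data, and the plain LS correction of the residual. Its cells are dyadic, its fits use small local subsamples, and its exploration may delete centers as well as insert them. For every finite $X$ and every tolerance $\epsilon\ge0$, Theorem 5.2 gives

$$
\|D^\gamma(f-s)\|_{L_q(\Omega)}\le C\Big[H^{k-|\gamma|-(\frac dp-\frac dq)_+}\|f\|_{W_p^k(\Omega)}+H^{-|\gamma|}\epsilon\Big].\tag{1.2}
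$$

Here $H=h$ if $q\ge p$. If $q<p$, then $H\le h$ is a mean of the distance to $X$. The estimate holds on the whole domain and needs no smallness or uniformity assumption on $X$. For $\gamma=0$, $\epsilon=0$ and $k>d/p$, no method using the same points has a worst-case error smaller by more than a constant factor.

For $k>d/p$, Theorem 5.4 bounds the number of Gaussians by

$$
C\min\big\{N,\ 1+(\|f\|_{W_p^k(\Omega)}/\epsilon)^{d/k}\big\}.\tag{1.3}
$$

Theorem 5.3 answers the first question for the binary trees and forests of [1], with a small positive order.

The closest convergence theory is that of Wendland [5], for compactly supported kernels on quasi-uniform levels. It needs a sufficiently small refinement ratio and loses part of the order. Adaptive versions are studied in [6, 7, 8]. In particular, Kempf [8] proves a priori bounds for residual-driven selection of sites, and recovers the rate of [5] with an additional check loop. For stationary Gaussians, Hubbert and Levesley treat quasi-interpolation on periodic univariate grids [9] and convolution [10]. Hangelbroek and Ron [11] obtain the rate $M^{-k/d}$ with $M$ Gaussians of free centers and widths, starting from a wavelet expansion of $f$ instead of samples.

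For methods that reproduce polynomials, the optimal error on a given point set is due to Krieg and Sonnleitner [12], and the count (1.3) goes back to Birman and Solomyak [13]. We use ideas from both. To our knowledge, no stationary Gaussian method was known to attain these two bounds together.

The new ingredient is Lemma 5.2: an LS fit with balanced centers contracts the residual in a complex neighborhood of the cell, for any refinement ratio below one. Its proof starts from the expansion of Gaussians into weighted polynomials that is familiar from stable RBF computations [15]. The selection rule is a threshold version of the local maximum-volume principle in rank-revealing factorizations [14]. The proof for binary trees combines an absorption argument of hole-filling type [16] with a decay estimate for average diameters, a quantity studied for other partition trees in [17].

Section 2 fixes the notation. Sections 3 and 4 describe the balanced and the binary trees. Section 5 proves the results on stability, convergence and complexity, and Section 6 states what remains open.

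## 2. Notation and Preliminaries

The domain $\Omega\subset Q_0:=[0,1)^d$ is nonempty, open and convex. The set $X\subset\Omega$ has $N$ points, and $f$ is real-valued. The Gaussian with shape parameter $\delta$ is $G_\delta(x)=e^{-\delta^2\|x\|_2^2}$. Put $d_X(x)=\operatorname{dist}(x,X)$ and

$$
h_a=\Big(\frac1{|\Omega|}\int_\Omega d_X^a\Big)^{1/a}\quad(1\le a<\infty),\qquad h_\infty=h=\sup_\Omega d_X .
$$

For small $c>0$, the balls of radius $cN^{-1/d}$ around $X$ cover at most half of $\Omega$. Hence

$$
\tfrac c2N^{-1/d}\le h_a\le h.\tag{2.1}
$$

We write $\|g\|_U=\sup_U|g|$, and $\|g\|_{2,Y}$ for the root mean square of $g$ on a finite set $Y$. Cubes are parallel to the axes, and dyadic cubes are half-open. A cube $Q$ has side $\ell(Q)$, and $Q^*$ is the closed concentric cube of side $3\ell(Q)$. The ancestors of a dyadic cube $Q\subseteq Q_0$ are $Q^{(0)}=Q,Q^{(1)},\dots,Q_0$. Note that $Q^*\subset(Q^{(1)})^*$.

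Let $\Pi_m$ be the polynomials of total degree at most $m$, and let $I=[-1,1]^d$. All entire functions below are real on $\mathbb R^d$. For such a function put

$$
M_R(g)=\max\{|g(z)|:z\in\mathbb C^d,\ |z_1|,\dots,|z_d|\le R\}.
$$

For a cube $K$ with center $c$ and half-side $\rho$, put $M_R(g;K)=M_R(g(c+\rho\,\cdot))$. We need three classical facts.

*Chebyshev expansions.* Let $R\ge1$. The Bernstein ellipse with parameter $2R-1$ lies in the disc of radius $R$. So the tensor Chebyshev polynomials $T_\alpha$ and the Chebyshev coefficients $\hat g_\alpha$ satisfy

$$
|\hat g_\alpha|\le2^d(2R-1)^{-|\alpha|}M_R(g),\qquad M_R(T_\alpha)\le(2R+1)^{|\alpha|}.\tag{2.2}
$$

Since also $|\hat g_\alpha|\le2^d\|g\|_I$, we have

$$
M_R(u)\le2^d(m+1)^d(2R+1)^m\|u\|_I,\qquad u\in\Pi_m.\tag{2.3}
$$

*Norming sets.* Let $J\ge16dn^2$, and let $Y$ consist of one point from each of the $J^d$ equal subcubes of a cube $K$. By Markov's inequality, $u\in\Pi_{2n}$ varies by at most $8dn^2J^{-1}\|u\|_K$ on each subcube. Therefore

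$$
\|u\|_K\le2\|u\|_Y\le2J^{d/2}\|u\|_{2,Y},\qquad u\in\Pi_{2n}.\tag{2.4}
$$

*Local polynomial approximation.* Let $1\le p\le\infty$, and assume as in [1] that

$$
k-|\gamma|>d/p\ \text{ if }p>1,\qquad k-|\gamma|\ge d\ \text{ if }p=1.\tag{2.5}
$$

Let $\pi\in\Pi_{k-1}$ be a best uniform approximation to $f$ on a cube $U$. The Bramble–Hilbert lemma, the Sobolev embedding and the equivalence of norms on $\Pi_{k-1}$ give

$$
\|D^\gamma(f-\pi)\|_U\le C\ell(U)^{k-|\gamma|-d/p}|f|_{W_p^k(U)}.\tag{2.6}
$$

We also use Stein's bounded extension $W_p^k(\Omega)\to W_p^k(\mathbb R^d)$, and the boundedness of the Hardy–Littlewood maximal operator $\mathcal M$ on $L_r$ for $r>1$ [18].

## 3. Balanced sparse residual tree

The working parameters are a shape factor $\sigma>0$, an integer $n\ge2$ and a tolerance $\epsilon\ge0$. Put $\kappa=n!$, and let $J$ be the least power of two with $J\ge16dn^2$.

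### 3.1. Sparsification of datasets

By the interior cone condition, there is an integer $\nu=\nu(\Omega)\ge0$ with the following property. Whenever a dyadic cube $Q\subseteq Q_0$ meets $\Omega$, the set $Q^*\cap\Omega$ contains a dyadic cube of side $2^{-\nu}\ell(Q)$.

A *window* of $Q$ is a dyadic cube $K\subset Q^*$ of side $2^{-\nu}\ell(Q)$ such that each of its $J^d$ equal subcubes contains a data point. A *sample* of $K$ consists of one data point from each subcube. We call $Q$ *supplied* if it has a window and $\ell(Q)\ge1/N$.

### 3.2. Balanced RBF exploration

Fix a finite set $Y$ and a Gaussian $G$. For $Z\subseteq Y$ let $V_Z=\operatorname{span}\{G(\cdot-y):y\in Z\}$, and measure distances in $\|\cdot\|_{2,Y}$.

**Definition 3.1.** A set of centers $Z\subseteq Y$ is *balanced* if

- (a) $\operatorname{dist}(G(\cdot-y),V_Z)\le2/\kappa$ for every $y\in Y$;
- (b) $\operatorname{dist}(G(\cdot-y),V_{Z\setminus\{y\}})\ge1/\kappa$ for every $y\in Z$.

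To find such a set, start from $Z=\emptyset$. Repeatedly insert a point that violates (a) or delete a point that violates (b). The order is arbitrary, so it may be driven by the residual as in [1].

This process terminates. Let $\Psi(Z)$ be $\kappa^{\#Z}$ times the volume of the parallelotope spanned by the selected Gaussians. An insertion more than doubles $\Psi$, and a deletion increases it. Also $\Psi(\emptyset)=1$, and $\Psi\le\kappa^{\#Y}$ by Hadamard's inequality. So there are at most $\#Y\log_2\kappa$ insertions, and no more deletions than insertions.

Condition (b) gives

$$
\max_{y\in Z}|c_y|\le\kappa\|v\|_{2,Y}\qquad\text{for }v=\sum_{y\in Z}c_yG(\cdot-y).\tag{3.1}
$$

In particular, the LS matrix has spectral condition number at most $\kappa\,\#Z$.

### 3.3. Splitting, termination and prediction

We first visit $Q_0$, whose inherited approximation is $0$. A visited cube $Q$ with inherited approximation $S$ is treated as follows.

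1. If $Q$ is not supplied, it is reported and not processed further. Otherwise it becomes a *node*.
2. Choose a window $K$, a sample $Y$ of $K$, and balanced centers $Z\subseteq Y$ for the shape parameter $\delta=2\sigma/\ell(K)$.
3. Let $s_Q\in V_Z$ be the LS fit to $f-S$ on $Y$, and put $S_Q=S+s_Q$.
4. If $|f-S_Q|\le\epsilon$ on $X\cap Q^*$, stop at $Q$. Otherwise visit its $2^d$ children, which inherit $S_Q$.

The prediction is $s(x)=S_Q(x)$, where $Q$ is the smallest node containing $x$. If there is no node, then $s=0$. As in [1], derivatives of $s$ are taken piecewise.

## 4. Binary sparse residual trees and forests

We next describe a class of trees that allows the exploration and the splitting rules of [1]. A node $v$ has a cell $\Omega_v$, the root cell being $\Omega$. Its dataset $X_v=X\cap\Omega_v$ has at least two points and diameter $\ell_v$. It inherits the residual $r_v=f-\sum_w s_w$, where $w$ runs over its strict ancestors.

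A *binary SRT* with parameters $\sigma>0$, $\kappa\ge1$, $2\le N_0\le N$ and $\epsilon\ge0$ satisfies three conditions.

1. The refinement $s_v$ is the LS fit to $r_v$ on $X_v$ by one or more Gaussians. Their centers lie in $X_v$, their shape parameter is at most $\sigma/\ell_v$, and the LS matrix has spectral condition number at most $\kappa$.
2. An interior node is split by a hyperplane normal to $x_b-x_a$, where $x_a\in X_v$ is arbitrary and $x_b\in X_v$ is farthest from $x_a$. Each child receives at least a quarter of the points.
3. At each leaf, either $|r_v-s_v|\le\epsilon$ on $X_v$ or $\#X_v\le N_0$.

The prediction is $s=\sum_v s_v1_{\Omega_v}$. Barring ties, condition 2 covers both the median rule and the random percentile rule of [1]. As in the derivation in [1, Section 5.1], each fit uses all of $X_v$. We bound the condition number itself, where [1] monitors an estimate of it.

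A sparse residual forest (SRF) consists of $n_t$ such trees. At each point it averages those predictions whose squared deviation from the mean is below the average squared deviation. If there are none, we use the mean.

## 5. Theory

### 5.1. Stability properties

We begin with one fit, in coordinates where its window is $I$ and its kernel is $G=G_\sigma$. Let $Y\subset I$ be a finite set such that

$$
\|u\|_I\le\Gamma\|u\|_{2,Y},\qquad u\in\Pi_{2n}.\tag{5.1}
$$

Let $Z\subseteq Y$ be balanced with $\kappa=n!$, and let $P$ be the LS projection onto $V_Z$. Put $w(z)=e^{-\sigma^2(z_1^2+\dots+z_d^2)}$.

The first lemma places $V_Z$, up to a superexponentially small error, between two weighted polynomial spaces of nearly the same degree.

**Lemma 5.1.** Fix $R\ge1$, $0<\xi\le\frac12$ and $C_0\ge1$. Suppose $\Gamma\le C_0^n$, and put $t=\lceil\xi n\rceil$. There are $C$ and $n_0$, depending only on $d,\sigma,R,\xi,C_0$, such that the following hold for $n\ge n_0$ with $\eta=C^n/t!$.

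- (i) $\#Z\le\dim\Pi_{n+t}$.
- (ii) For each $v\in V_Z$ there is $u\in\Pi_{n+t}$ with $M_R(v-wu)\le\eta\|v\|_{2,Y}$.
- (iii) For each $u\in\Pi_{n-t}$ we have $\|wu-P(wu)\|_{2,Y}\le\eta\|u\|_I$.

*Proof.* We have $G(z-y)=w(z)w(y)e^{2\sigma^2z\cdot y}$. Let

$$
\Theta_m(z,y)=\sum_{|\alpha|\le m}\frac{(2\sigma^2)^{|\alpha|}}{\alpha!}z^\alpha y^\alpha
$$

be the truncated exponential series. For $y\in I$ and $n\le m\le2n$,

$$
M_R\big(G(\cdot-y)-w(y)\,w\,\Theta_m(\cdot,y)\big)\le C^n/m!.\tag{5.2}
$$

Powers of $n$ will be absorbed into $C^n$. Both $n!/(n+t)!$ and $(n-t)!/n!$ are at most $1/t!$.

Suppose (i) fails. Choose $\dim\Pi_{n+t}+1$ centers and coefficients with $\max|c_y|=1$ and $\sum c_yw(y)\Theta_{n+t}(\cdot,y)=0$. For $v=\sum c_yG(\cdot-y)$, (3.1) and (5.2) give

$$
1\le n!\,\|v\|_{2,Y}\le C^n/t!.
$$

This is false for large $n$.

For (ii), write $v=\sum_Zc_yG(\cdot-y)$ and take $u=\sum_Zc_yw(y)\Theta_{n+t}(\cdot,y)$. The bound follows from (i), (3.1) and (5.2).

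For (iii), denote monomial coefficients by subscripts, and define a functional on $\Pi_n$ by

$$
L(\pi)=\sum_{|\alpha|\le n-t}\frac{\alpha!}{(2\sigma^2)^{|\alpha|}}u_\alpha\pi_\alpha .
$$

Then $L(\Theta_n(x,\cdot))=u(x)$. Cauchy's estimate and (2.3) give $|u_\alpha|\le C^n\|u\|_I$ and $|\pi_\alpha|\le C^n\|\pi\|_I$. By (5.1),

$$
|L(\pi)|\le C^n(n-t)!\,\|u\|_I\|\pi\|_{2,Y}.
$$

The Riesz representation theorem and the Cauchy–Schwarz inequality yield numbers $b_y$ with

$$
L(\pi)=\sum_{y\in Y}b_y\pi(y)\quad(\pi\in\Pi_n),\qquad\sum_{y\in Y}|b_y|\le C^n(n-t)!\,\|u\|_I.
$$

Put $v=\sum_Yb_yw(y)^{-1}G(\cdot-y)$. By (5.2) with $m=n$, we have $\|v-wu\|_I\le C^n\sum|b_y|/n!$. By Definition 3.1(a), $\operatorname{dist}(v,V_Z)\le C\sum|b_y|/n!$. Adding these bounds proves (iii). ∎

Now let $g$ be entire, $u\in\Pi_{n-t}$ and $1\le R'\le R$. We claim that

$$
M_{R'}(g-Pg)\le M_{R'}(g-wu)+C\Gamma n^d(2R'+1)^{n+t}\Delta,\tag{5.3}
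$$

where $\Delta=\|g-wu\|_I+\eta(\|u\|_I+\|g\|_I)$.

Indeed, let $u'$ be the polynomial given by (ii) for $v=Pg$. Then

$$
w(u'-u)=(wu'-Pg)+P(g-wu)+(P(wu)-wu).
$$

Since $P$ is an orthogonal projection, (ii) and (iii) give $\|w(u'-u)\|_{2,Y}\le\Delta$. Apply (5.1) and (2.3) to $u'-u\in\Pi_{n+t}$. The decomposition $g-Pg=(g-wu)+w(u-u')+(wu'-Pg)$ then gives (5.3).

**Lemma 5.2.** Fix $0<\mu<\vartheta<1$ and $B,C_0\ge1$, and suppose $\Gamma\le C_0n^d$. There are $R$ and $n_0$, depending only on $\mu,\vartheta,B,C_0,d,\sigma$, such that $R':=\mu R+B$ lies in $[B+1,R]$ and

$$
M_{R'}(g-Pg)\le\vartheta^nM_R(g)
$$

for all $n\ge n_0$ and all entire $g$.

*Proof.* Put $\varrho=2R-1$ and $b=2R'+1$. As $R\to\infty$, the ratio $b/\varrho$ tends to $\mu$. Fix $R$ so large that $B+1\le R'\le R$ and $b/\varrho<\vartheta$. Then fix $\xi\in(0,\frac12]$ with

$$
(b/\varrho)(b\varrho)^\xi<\vartheta.\tag{5.4}
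$$

Let $M_R(g)=1$, so that $M_R(g/w)\le C$. Let $u$ be the Chebyshev series of $g/w$ truncated at total degree $n-t$. By (2.2),

$$
\|u\|_I\le C,\qquad\|g-wu\|_I\le Cn^d\varrho^{t-n},\qquad M_{R'}(g-wu)\le Cn^d(b/\varrho)^{n-t}.
$$

Hence (5.3) gives

$$
M_{R'}(g-Pg)\le Cn^{3d}b^{n+t}(\varrho^{t-n}+\eta).
$$

Since $\eta^{1/n}\to0$, the $n$th root of the right side tends to the left side of (5.4). ∎

We can now bound the accumulated approximation along a branch. The next theorem does not require dyadic cells.

**Theorem 5.1.** Fix $k\in\mathbb N$, $\sigma>0$, $B\ge1$ and $\mu,\theta\in(0,1)$. Let $\Omega_0\supseteq\Omega_1\supseteq\cdots$ be sets, and let $K_j\subseteq\Omega_j$ be cubes with centers $c_j$ and half-sides $\rho_j$, such that

$$
\rho_j\le\mu\rho_{j-1},\qquad\Omega_j\subseteq c_j+\rho_j[-B,B]^d.
$$

Let $P_j$ be the LS projection on a sample of $K_j$, with shape parameter $\sigma/\rho_j$ and balanced centers. Put $S_{-1}=0$ and $S_j=S_{j-1}+P_j(f-S_{j-1})$.

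If $n$ is sufficiently large in terms of $d$ and the fixed parameters, then for every bounded $f$ and all $\pi_j\in\Pi_{k-1}$ with $\pi_0=0$,

$$
M_{B+1}(S_j-\pi_j;K_j)\le C\sum_{i=0}^j\theta^{j-i}\|f-\pi_i\|_{\Omega_i}.\tag{5.5}
$$

In particular,

$$
M_{B+1}(S_j;K_j)\le C\|f\|_X.\tag{5.6}
$$

The constant depends only on $d,k,\sigma,B,\mu,\theta$ and $n$.

*Proof.* By (2.4), Lemma 5.2 applies to each fit. Fix $\vartheta\in(\mu,1)$, and take $n\ge n_0$ with $\vartheta^n\le\theta$. Put $g_j=\pi_j-S_j$ and $E_j=\|f-\pi_j\|_{\Omega_j}$. Then $g_0=-P_0f$, and for $j\ge1$,

$$
g_j=(\mathrm{Id}-P_j)(g_{j-1}+\pi_j-\pi_{j-1})-P_j(f-\pi_j).
$$

The polydisc of radius $R\rho_j$ about $c_j$ lies in the polydisc of radius $R'\rho_{j-1}$ about $c_{j-1}$. Hence $M_R(g_{j-1};K_j)\le M_{R'}(g_{j-1};K_{j-1})$.

By (2.3), $M_R(\pi_j-\pi_{j-1};K_j)\le C(E_j+E_{j-1})$. By (3.1), $M_{R'}(P_j(f-\pi_j);K_j)\le CE_j$, also for $j=0$. Lemma 5.2 therefore gives

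$$
M_{R'}(g_j;K_j)\le\theta M_{R'}(g_{j-1};K_{j-1})+C(\theta E_{j-1}+E_j).
$$

Iterating proves (5.5). For (5.6), take all $\pi_j=0$ and replace $f$ by zero outside $X$. ∎

From now on, balanced SRTs use a fixed $n\ge k$ for which Theorem 5.1 holds with

$$
\mu=\tfrac12,\qquad B=6\cdot2^\nu,\qquad\theta=2^{-k-1}.
$$

This choice depends only on $\Omega$, $k$ and $\sigma$.

Let $f$ be continuous on $Q_0^*$. For a dyadic cube $Q\subsetneq Q_0$, let $\pi_Q\in\Pi_{k-1}$ be a best uniform approximation to $f$ on $Q^*$. Put $\pi_{Q_0}=0$ and

$$
E(Q)=\|f-\pi_Q\|_{Q^*},\qquad\mathcal E(Q)=\sum_{i\ge0}2^{-(k+1)i}E(Q^{(i)}),
$$

where the sum ends at the root. Apply (5.5) to the tripled cubes along a branch, and use Cauchy's estimate. For every node $Q$ and every multi-index $\alpha$ we obtain

$$
\|D^\alpha(S_Q-\pi_Q)\|_{Q^*}\le C_\alpha\ell(Q)^{-|\alpha|}\mathcal E(Q).\tag{5.7}
$$

**Remark 5.1.** We may take $\vartheta$ arbitrarily close to $\frac12$ and $\xi$ arbitrarily small. Thus $n=(1+o(1))k$ suffices as $k\to\infty$. By Lemma 5.1(i), a node then has at most $(1+o(1))\dim\Pi_{k-1}$ centers. Asymptotically, this is the number of coefficients of one polynomial piece of the same order.

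### 5.2. Error estimates for balanced SRTs

**Theorem 5.2.** Let $1\le p,q\le\infty$, and let $\gamma$ satisfy (2.5). Put $H=h_a$, where

$$
a=\frac{k-|\gamma|}{1/q-1/p}\ \text{ if }q<p,\qquad a=\infty\ \text{ if }q\ge p.
$$

For every nonempty finite $X\subset\Omega$, every $\epsilon\ge0$ and every $f\in W_p^k(\Omega)$, the balanced SRT satisfies

$$
\|D^\gamma(f-s)\|_{L_q(\Omega)}\le C\Big[H^{k-|\gamma|-(\frac dp-\frac dq)_+}\|f\|_{W_p^k(\Omega)}+H^{-|\gamma|}\epsilon\Big].
$$

The constant is independent of $X$, $f$ and $\epsilon$, and of the choice of windows, samples and balanced centers.

*Proof.* *Step 1: local smoothness.* Extend $f$ to $\mathbb R^d$ by Stein's operator. Put

$$
F=\|f\|_{W_p^k(\Omega)}+\sum_{|\alpha|=k}|D^\alpha f|\quad\text{on }Q_0^*,
$$

and $F=0$ elsewhere. Then $\|F\|_{L_p}\le C\|f\|_{W_p^k(\Omega)}$.

If $q\ge p$, let $p_0=p$. Otherwise $p>1$, and we choose $p_0\in(1,p)$ with $k-|\gamma|>d/p_0$. Define

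$$
m(Q)=|Q^*|^{-1/p_0}\|F\|_{L_{p_0}(Q^*)},\qquad\tilde m(Q)=\sum_{i\ge0}2^{-i}m(Q^{(i)}).
$$

By (2.6), and by the Sobolev embedding at the root,

$$
\|D^\gamma(f-\pi_Q)\|_{Q^*}\le C\ell(Q)^{k-|\gamma|}m(Q),\qquad\mathcal E(Q)\le C\ell(Q)^k\tilde m(Q).\tag{5.8}
$$

*Step 2: a partition adapted to the data.* Suppose that a dyadic cube $T$ meets $\Omega$ and has no window. By the choice of $\nu$, the set $T^*\cap\Omega$ contains a cube of side $2^{-\nu}\ell(T)/J$ without data. Let $T^\circ$ be the concentric cube of half that side. Then

$$
T^\circ\subset T^*\cap\Omega,\qquad|T^\circ|\ge c|T|,\qquad d_X\ge c\ell(T)\ \text{ on }T^\circ.\tag{5.9}
$$

If the root is not supplied, it has no window, so (5.9) gives $H\ge c$. Since then $s=0$, the theorem follows from the Sobolev embedding. We may therefore assume that the root is a node.

Let $\mathcal T$ consist of all nodes, together with all cubes of side at least $H$ whose ancestors, the cube itself included, are all supplied. This is a finite tree of supplied cubes. Those children of its members that do not belong to $\mathcal T$ partition $Q_0$. Let $\mathcal L$ be the set of such children that meet $\Omega$.

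A cube $T\in\mathcal L$ satisfies $\ell(T)<H$, or $\ell(T)<1/N$, or has no window. In the first two cases $\ell(T)\le CH$, by (2.1). Define $\ell(x)=\ell(T)$ for $x\in T\in\mathcal L$. We claim that

$$
\|\ell(\cdot)\|_{L_a(\Omega)}\le CH.\tag{5.10}
$$

For $a=\infty$ this follows from (5.9). For $a<\infty$, a point $x$ lies in at most $4^d$ of the cubes $T^\circ$ on each level, and only on levels with $c\ell(T)\le d_X(x)$. Summing over the cubes of $\mathcal L$ without a window gives

$$
\sum_T\ell(T)^a|T|\le C\int_\Omega\sum_T\ell(T)^a1_{T^\circ}\le C\int_\Omega d_X^a .
$$

This proves (5.10).

*Step 3: the error on one cube.* Let $T\in\mathcal L$ have parent $U$. We show that

$$
\|D^\gamma(f-s)\|_T\le C\ell(T)^{k-|\gamma|}\tilde m(U)+CH^{-|\gamma|}\epsilon.\tag{5.11}
$$

Let $Q$ be the smallest node containing $U$, so that $s=S_Q$ on $T$. If $Q=U$, then (5.11) follows from (5.7) and (5.8).

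Suppose that $Q\ne U$. Then $U\in\mathcal T$ is not a node, so $\ell(U)\ge H$. The child of $Q$ containing $U$ is supplied but is not a node, so it was never visited. Hence $|f-S_Q|\le\epsilon$ on $X\cap Q^*$.

By (5.7) and the definition of $\mathcal E$, the derivatives of $S_Q$ of order $k+1$ are bounded on $Q^*$ by

$$
C\ell(Q)^{-k-1}\mathcal E(Q)\le C\ell(U)^{-k-1}\mathcal E(U).
$$

Let $\pi\in\Pi_k$ be the Taylor polynomial of $S_Q$ at the center of $U$. Then

$$
\|D^\alpha(S_Q-\pi)\|_{U^*}\le C\ell(U)^{-|\alpha|}\mathcal E(U),\qquad|\alpha|\le k.\tag{5.12}
$$

It follows that $|\pi_U-\pi|\le\epsilon+C\mathcal E(U)$ on $X\cap U^*$. Since $U$ has a window, (2.4), (2.3) and Cauchy's estimate give

$$
\|D^\gamma(\pi_U-\pi)\|_{U^*}\le C\ell(U)^{-|\gamma|}\big(\epsilon+\mathcal E(U)\big).
$$

Write $f-S_Q=(f-\pi_U)+(\pi_U-\pi)+(\pi-S_Q)$. The last estimate, together with (5.8), (5.12) and $\ell(U)\ge H$, proves (5.11).

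*Step 4: summation.* Let $\phi(x)=\ell(T)^{k-|\gamma|}\tilde m(T^{(1)})$ for $x\in T\in\mathcal L$. It remains to bound $\|\phi\|_{L_q(\Omega)}$.

Suppose first that $q<p$. For $x\in U$ we have $\tilde m(U)\le C(\mathcal M(F^{p_0})(x))^{1/p_0}$. The right side has $L_p$ norm at most $C\|F\|_{L_p}$. Since $1/q=1/p+(k-|\gamma|)/a$, Hölder's inequality and (5.10) give

$$
\|\phi\|_{L_q(\Omega)}\le CH^{k-|\gamma|}\|F\|_{L_p}.
$$

Now let $q\ge p$. Let $m_j$ and $\tilde m_j$ be the step functions on $Q_0$ that equal $m(U)$ and $\tilde m(U)$ on each dyadic cube $U$ of side $2^{-j}$. The tripled cubes of one level have bounded overlap, so $\|m_j\|_{L_p}\le C\|F\|_{L_p}$. The same bound holds for $\tilde m_j=\sum_i2^{-i}m_{j-i}$. As $\tilde m_j$ is constant on cubes of side $2^{-j}$,

$$
\|\tilde m_j\|_{L_q}\le C2^{j(d/p-d/q)}\|F\|_{L_p}.
$$

Put $\omega=k-|\gamma|-d/p+d/q\ge0$. The restriction of $\phi$ to the cubes of side $2^{-j-1}$ has $L_q$ norm at most $C2^{-j\omega}\|F\|_{L_p}$. By (5.10), only levels with $2^{-j}\le CH$ occur. If $q<\infty$, then $\omega>0$ and we sum over these levels. If $q=\infty$, we take the maximum. In both cases $\|\phi\|_{L_q(\Omega)}\le CH^\omega\|F\|_{L_p}$. ∎

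Krieg and Sonnleitner [12, Theorem 1] prove the following for bounded convex $\Omega$ and $k>d/p$. Among all methods using only $f_X$, the least worst-case $L_q$ error on the unit ball of $W_p^k(\Omega)$ is comparable to $h_a^{k-(d/p-d/q)_+}$. Here $a$ is as above with $\gamma=0$, and the constants do not depend on $X$. This gives the next result.

**Corollary 5.1.** Let $k>d/p$ and $\epsilon=0$. On every point set, the worst-case $L_q$ error of the balanced SRT on the unit ball of $W_p^k(\Omega)$ is within a constant factor of the least possible. The factor does not depend on the point set.

For $f$ in the native space $\mathcal N_{G_\delta}(\Omega)$, [1, Theorem 5.4] gives the rate $e^{c\log h/\sqrt h}$, with the same two uncontrolled terms as (1.1). These terms can also be removed if $n$ grows as $h$ decreases, and then the root fit suffices. The rate below is the classical one for interpolation on cubes [2, Theorem 11.22]. Our only claim is that a balanced LS fit attains it.

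We use a lemma of Madych and Nelson [19], stated in [2, Proposition 11.20]. There is an integer $\gamma_d$, depending only on $d$, with the following property. If $J\ge\gamma_d(m+1)$ and $Y$ meets each of the $J^d$ equal subcubes of a cube $K$, then $\|u\|_K\le e^{2d\gamma_d(m+1)}\|u\|_Y$ for all $u\in\Pi_m$.

**Proposition 5.1.** Fix a cube $K\subset\Omega$, numbers $\sigma,\delta>0$ and a multi-index $\gamma$. There are $c_0,c,h_0>0$ such that the following holds for $h\le h_0$. Put $n=\lfloor c_0/h\rfloor$, $\kappa=n!$ and $J=\gamma_d(2n+1)$. Then $K$ has a sample, and every balanced LS fit $Pf$ on it, with shape parameter $2\sigma/\ell(K)$, satisfies

$$
\|D^\gamma(f-Pf)\|_\Omega\le e^{c\log h/h}\|f\|_{\mathcal N_{G_\delta}(\Omega)}.
$$

*Proof.* For small $c_0$ and $h_0$, the subcubes have side greater than $2h$, so a sample exists. It satisfies (5.1) with $\Gamma\le C^n$.

Let $f$ have norm one. Apply Fourier inversion and the Cauchy–Schwarz inequality to its native extension. This shows that $f$ is entire, with $|f(z)|\le Ce^{2\delta^2\|\operatorname{Im}z\|_2^2}$.

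Pass to coordinates in which $K=I$, and fix $R$ with $\Omega\subset[1-R,R-1]^d$. Then $M_{\sqrt n}(f/w)\le C^n$. Take $\xi=\frac12$, and let $u$ be the Taylor polynomial of $f/w$ of degree $n-t$. For large $n$, Cauchy's estimate gives $M_R(f-wu)\le C^nn^{-n/4}$ and $\|u\|_I\le C$. By (5.3) with $R'=R$,

$$
M_R(f-Pf)\le C^n\big(n^{-n/4}+1/t!\big).
$$

One more application of Cauchy's estimate finishes the proof. ∎

### 5.3. Error estimates for binary SRTs and SRFs

We turn to the trees of Section 4, whose centers and cell shapes are not controlled. A uniformly random point of $X_v$ determines a path $v=v_0,v_1,\dots$ down the tree. We put $\ell_{v_i}=0$ once the path has ended.

**Lemma 5.3.** There are $C$ and $\lambda\in(0,1)$, depending only on $d$, such that $\mathbb E\,\ell_{v_i}^2\le C\lambda^{2i}\ell_v^2$ for all nodes $v$ and all $i\ge0$.

*Proof.* At an interior node $w$ we have $\|x_a-x_b\|_2\ge\ell_w/2$. Comparing the splitting hyperplane with the midpoint of $x_a$ and $x_b$ shows that one child lies at distance at least $\ell_w/4$ from one of these two points. Call that child *good*, and call that point *discarded*. The path enters the good child with probability at least $\frac14$.

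Let $L=17^d+1$. Suppose that the first $L$ steps are good and that $\ell_{v_L}>\ell_v/2$. Then the $L$ discarded points have mutual distances greater than $\ell_v/8$, and they lie in a ball of radius $\ell_v$. Comparing volumes gives $L\le17^d$, a contradiction.

With probability at least $4^{-L}$, the path takes only good steps until it ends or has made $L$ steps. In that event $\ell_{v_L}\le\ell_v/2$. Diameters never increase along a path, so

$$
\mathbb E\,\ell_{v_L}^2\le\big(1-\tfrac34\,4^{-L}\big)\ell_v^2.
$$

Iterating this inequality proves the lemma. ∎

**Theorem 5.3.** Let $\mathcal P$ be a probability measure on $\Omega$. Suppose that $\Lambda\ge1$ satisfies

$$
\mathcal P(U)\le\Lambda\,\frac{1+\#(X\cap U)}N\tag{5.13}
$$

for every intersection $U$ of at most $\log_{4/3}N+2d$ open or closed half-spaces. There are $C,\beta>0$, depending only on $d,\sigma,\kappa$, such that every binary SRT satisfies

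$$
\|f-s\|_{L_2(\mathcal P)}\le\epsilon+C\sqrt\Lambda\,(N_0/N)^\beta\|f\|_{W_\infty^1(\Omega)}.\tag{5.14}
$$

An SRF of any size satisfies the same bound multiplied by $\sqrt2$.

*Proof.* Normalize $\|f\|_{W_\infty^1(\Omega)}=1$. Write $\|\cdot\|_v=\|\cdot\|_{2,X_v}$, and let $|v|$ be the depth of $v$.

*Step 1: one node.* Suppose that $v$ has $m$ centers. The entries of its LS matrix lie in $[c_0,1]$, where $c_0=e^{-\sigma^2}$. Its least singular value is therefore at least $c_0\sqrt{m\,\#X_v}/\kappa$. So the coefficients of $s_v$ have $\ell_1$ norm at most $\kappa\|s_v\|_v/c_0$, and

$$
\|s_v\|_{\mathbb R^d}+\ell_v\operatorname{Lip}(s_v)\le C\|s_v\|_v.\tag{5.15}
$$

Use one of the selected Gaussians as a positive weight on $X_v$. By the normal equations, $r_v$ and $s_v$ have the same weighted mean. Its modulus is at most $\|s_v\|_v/c_0$. The oscillation of $r_v$ on $X_v$ is at most $\ell_v\operatorname{Lip}(r_v)$. Thus

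$$
\|r_v\|_{X_v}\le C\Big(\ell_v+\sum_w\frac{\ell_v}{\ell_w}\|s_w\|_w\Big),\tag{5.16}
$$

where $w$ runs over $v$ and its ancestors.

*Step 2: decay with depth.* Define nonnegative numbers $e_j,a_j,b_j$ by

$$
e_j^2=\sum_{|v|=j}\frac{\#X_v}N\|r_v\|_v^2,\qquad a_j^2=\sum_{|v|=j}\frac{\#X_v}N\|s_v\|_v^2,\qquad b_j^2=\sum_{|v|=j}\frac{\#X_v}N\|r_v\|_{X_v}^2.
$$

Then $a_j\le e_j\le b_j$ and $e_0\le1$. Orthogonality gives $a_j^2\le e_j^2-e_{j+1}^2$. By (5.16), Minkowski's inequality and Lemma 5.3,

$$
b_j\le C\Big(\lambda^j+\sum_{i\le j}\lambda^{j-i}a_i\Big).
$$

By the Cauchy–Schwarz inequality, $b_j^2\le C(\lambda^j+\sum_{i\le j}\lambda^{j-i}a_i^2)$.

Let $1<\zeta\le\min(2,\lambda^{-1/2})$, and consider the finite sum $\Sigma=\sum_j\zeta^jb_j^2$. With $C_1$ independent of $\zeta$, summation by parts gives

$$
\Sigma\le C_1\Big(1+\sum_i\zeta^i(e_i^2-e_{i+1}^2)\Big)\le C_1\big(2+(1-\zeta^{-1})\Sigma\big).
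$$

Fix $\zeta$ so close to $1$ that $C_1(1-\zeta^{-1})\le\frac12$. Then $\Sigma\le4C_1$, and hence

$$
a_j\le b_j\le C\zeta^{-j/2}.\tag{5.17}
$$

*Step 3: passage to $\mathcal P$.* Let $j$ be the largest integer with $2^{(2d+5)j}\le N/N_0$. The nodes of depth $j$ and the leaves of smaller depth partition $\Omega$ into at most $2^j$ cells. Each of these leaves has more than $4^{-j}N\ge N_0$ points, so it has reached the tolerance.

Define $g=r_v$ on the cells of depth $j$, and $g=r_v-s_v$ on the other cells. By (5.13), $\mathcal P(\Omega_w)\le2\Lambda\,\#X_w/N$ for every node $w$. So (5.15) and (5.17) give

$$
\|f-s-g\|_{L_2(\mathcal P)}\le C\sqrt\Lambda\sum_{i\ge j}a_i\le C\sqrt\Lambda\,\zeta^{-j/2}.
$$

The root mean square of the residual at most doubles from a parent to a child. Hence $\|s_w\|_w\le2^{|w|}$. By (5.15), on each cell $\Omega_v$ of the partition,

$$
|g|\le C2^j,\qquad\operatorname{Lip}(g)\le C2^j/\ell_v.
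$$

Enclose $X_v$ in a cube of side $2\ell_v$, and divide this cube into $4^{jd}$ equal subcubes. On the part of $\Omega_v$ in a subcube that meets $X_v$, we have $|g|\le\|g\|_{X_v}+C2^{-j}$.

The rest of $\Omega_v$ is covered by its intersections with the other subcubes and with the $2d$ half-spaces outside the cube. None of these intersections contains data, so each has measure at most $\Lambda/N$ by (5.13). Therefore

$$
\|g\|_{L_2(\mathcal P)}\le\epsilon+\sqrt{2\Lambda}\,b_j+C2^{-j}+C2^j\big(2^j4^{jd}\Lambda/N\big)^{1/2}\le\epsilon+C\sqrt\Lambda\,\zeta^{-j/2}.
$$

This proves (5.14) with $\beta=\log_2\zeta/(4d+10)$.

*Step 4: forests.* At a given point, let $\bar s$ and $\varsigma$ be the mean and the standard deviation of the tree predictions $s^{(i)}$. The forest prediction is within $\varsigma$ of $\bar s$. Its squared error is thus at most

$$
2\big((f-\bar s)^2+\varsigma^2\big)=\frac2{n_t}\sum_i(f-s^{(i)})^2.
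$$

Integration finishes the proof. ∎

The empirical measure of $X$ satisfies (5.13) with $\Lambda=1$. So (5.14) bounds the root mean square training error on every point set. For random data it also bounds the prediction error.

**Corollary 5.2.** Let $X$ consist of $N$ independent samples from any probability measure $\mathcal P$ on $\Omega$ without atoms. With probability at least $1-1/N$, all binary SRTs and SRFs satisfy, for all $f\in W_\infty^1(\Omega)$,

$$
\|f-s\|_{L_2(\mathcal P)}\le\sqrt2\,\epsilon+C(N_0/N)^\beta\log N\,\|f\|_{W_\infty^1(\Omega)}.
$$

*Proof.* The absence of atoms serves only to make the points distinct. Let $\mathcal P_N$ be the empirical measure. For a class of sets with shatter function $\mathcal S$, Vapnik's relative deviation inequality [20] states that

$$
\Pr\Big\{\mathcal P(U)-\mathcal P_N(U)>\eta\sqrt{\mathcal P(U)}\ \text{ for some }U\Big\}\le4\mathcal S(2N)e^{-N\eta^2/4}.
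$$

For intersections of at most $L$ half-spaces, $\mathcal S(2N)\le(2N+1)^{(d+1)L}$. Here $L=\mathcal O(\log N)$, so the probability is at most $1/N$ when $\eta^2=C\log^2N/N$. Outside this event, $\mathcal P(U)\le2\mathcal P_N(U)+\eta^2$ for all such $U$. Thus (5.13) holds with $\Lambda=C\log^2N$. ∎

### 5.4. Complexity analysis

We count real arithmetic operations, comparisons and evaluations of the exponential at unit cost. The parameters $\Omega,k,\sigma,n$ are fixed, and $N\ge2$.

**Theorem 5.4.** The balanced SRT has the following properties.

- (i) For arbitrary data it has at most $3^dN$ nodes. It needs $\mathcal O(N\log N)$ training time, $\mathcal O(N)$ storage and $\mathcal O(\log N)$ time per prediction.
- (ii) Let $f$ be continuous on $Q_0^*$, and let $r\ge d/k$. Suppose that for every $\eta>0$, at most $(A/\eta)^r$ dyadic cubes $Q\subseteq Q_0$ satisfy $E(Q)>\eta$. Then, for every $X$ and every $\epsilon>0$, the tree uses at most $C(1+(A/\epsilon)^r)$ Gaussians.
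- (iii) If $f\in W_p^k(\Omega)$ with $k>d/p$, the number of Gaussians is bounded by (1.3).

*Proof.* (i) A window contains data in at least two of its children. There are at most $N-1$ dyadic cubes with this property, and each is a window of at most $3^d$ cubes. This bounds the number of nodes.

A sample has $J^d$ points, so each exploration and each fit has bounded cost. A visited cube $Q$ receives the points of $X\cap Q^*$ and their residuals from its parent. Finding a window, updating the residuals and passing them to the children costs $\mathcal O(1+\#(X\cap Q^*))$.

A point lies in at most $4^d$ tripled cubes on each level, and at most $2+\log_2N$ levels are visited. This gives the training time. Keeping the point lists of only two consecutive levels gives the storage bound. A prediction follows one branch and has bounded cost at each node.

(ii) If a node $Q$ is split, then (5.7) gives $\epsilon<\|f-S_Q\|_{Q^*}\le C_1\mathcal E(Q)$. Since $\sum_i(3/4)^i=4$, there is an $i\ge0$ with

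$$
E(Q^{(i)})>\big(\tfrac32\,2^k\big)^i\frac{\epsilon}{4C_1}.
$$

A cube has $2^{id}$ descendants in generation $i$. The number of split nodes is therefore at most

$$
(4C_1A/\epsilon)^r\sum_{i\ge0}2^{i(d-kr)}(2/3)^{ir}\le C(A/\epsilon)^r.
$$

Every node other than the root is a child of a split node, and every node has a bounded number of centers.

(iii) We may assume $p<\infty$, since $W_\infty^k(\Omega)\subset W_p^k(\Omega)$. Extend $f$ as before, and put $A=\|f\|_{W_p^k(\Omega)}$. By (2.6) and bounded overlap, and by the Sobolev embedding for $j=0$,

$$
\sum_{\ell(Q)=2^{-j}}E(Q)^p\le C2^{-j(kp-d)}A^p.
$$

So the number of cubes with $E(Q)>\eta$ is at most

$$
\sum_{j\in\mathbb Z}\min\big\{2^{jd},\,C2^{-j(kp-d)}(A/\eta)^p\big\}\le C(A/\eta)^{d/k},
$$

as one sees by splitting the sum where $2^{jk}$ passes $A/\eta$. Now apply (ii) with $r=d/k$, together with (i). ∎

Part (ii) compares the tree with an ideal procedure that knows $f$ everywhere and refines wherever the best local polynomial error exceeds the tolerance. The tree matches every algebraic rate of that procedure up to order $k/d$.

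**Remark 5.2.** The exponent $d/k$ cannot be lowered if the uniform error is to be $\mathcal O(\epsilon)$. Take $f(x)=\omega^{-k}\sin(\omega x_1)$ with $\omega\ge1$, whose $W_p^k$ norm is bounded. A tree with $M\ge1$ nodes has at most $2^dM$ dyadic pieces. So one piece contains a cube in $\Omega$ of side at least $cM^{-1/d}$. On that cube, (5.6) gives $|\nabla s|\le CM^{1/d}\omega^{-k}$.

Let $\omega$ be a large multiple of $M^{1/d}$. The cube then contains two points at distance $\pi/\omega$ where $f=\pm\omega^{-k}$, and the values of $s$ at these points differ by at most $\omega^{-k}$. The uniform error is therefore at least $\omega^{-k}/2=c'M^{-k/d}$.

## 6. Conclusions

A residual tree of stationary Gaussians with bounded condition numbers can attain the optimal Sobolev error on every point set. It does so with the optimal order of sparsity and in $\mathcal O(N\log N)$ time. The binary trees and forests of [1] also converge algebraically, for any well-conditioned choice of centers.

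The optimal order is proved only for balanced trees. For the original exploration, our exponent $\beta$ is small, and random thinning of the LS points is not analyzed. The constants have not been optimized, the threshold $\kappa=n!$ required by the proof may be large, and we report no numerical experiments. It remains open whether Theorem 5.2 extends to inverse multiquadrics, since Lemma 5.2 uses the fact that the Gaussian is entire.
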